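# Exact Signal-to-Noise Thresholds for Data-driven Stabilization from Rest

Claude

*Autonomous unpublished manuscript*

**Abstract.** De Persis and Tesi certify a stabilizing controller from noisy data by assuming that the Gram matrix of the noise is at most $\gamma$ times that of the measured states. We ask how large $\gamma$ can be when the experiment is chosen as well as possible. For a controllable discrete-time linear system started at rest, the answer depends only on the controllability index $\kappa$. Some noise-free experiment passes their test if and only if $\gamma<1/(4\kappa^2+2\kappa)$. Some noise-free experiment is informative for quadratic stabilization if and only if $\gamma<4\sin^2(\pi/(4\kappa+2))$. Both thresholds are also reached almost surely, with no model and against any nonanticipating noise, provided that the noise bound holds on every initial segment and the samples may be weighted. This uses an experiment of growing amplitude whose length we do not bound. If the bounds on the initial segments are kept as separate constraints, the threshold is $\gamma=1$ for every controllable system.

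## I. Introduction

A controller computed from noisy data comes with a guarantee only if the signal dominates the noise. Design methods express this through a test on the recorded samples. When the test fails, the user cannot tell whether the test is conservative, the experiment was poor, or no experiment could have succeeded.

This paper separates these causes for the condition introduced in [1],

$$D_0D_0^\top\preceq\gamma X_1X_1^\top ,$$

where $D_0$ collects the noise samples and $X_1$ the measured states. The number $1/\gamma$ is a signal-to-noise ratio (SNR). It does not depend on the state coordinates, and amplifying all signals does not change it. Each system therefore has an intrinsic *smallest SNR at which an experiment started at rest can certify a controller*. Our aim is to compute it.

*Literature review*

Building on the fundamental lemma [2], De Persis and Tesi [1] gave a linear matrix inequality (LMI) that is sufficient for stabilization under the bound above. Necessary and sufficient tests for quadratic stabilization followed from the matrix S-lemma [3] and Petersen's lemma [4]. The loss caused by merging several noise bounds into one is studied in [5]. These works take the data as given.

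Experiment design for the nonlinear result of [1] is considered in [6], and online input design in [7]. The results closest to ours are due to Peregudin and Dinh, who treat bounded inputs and absolute noise bounds. They find exact noise limits for scalar systems when the designer knows the system [8], and bounds up to constant factors for classes of multivariable systems [9]. The noise bound considered here is relative, and for it we obtain exact limits in every dimension.

The controllability index also governs statistical lower bounds for learning to stabilize, which can be exponential in it [10]. The advantage of closed-loop experiments is a classical theme of identification for control [11].

*The three thresholds and paper contribution*

For controllable systems started at rest, we obtain the following thresholds.

| Test | Threshold on $\gamma$ | SNR for large $\kappa$ |
|---|---|---|
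| T1: the LMI of [1] | $\beta_\kappa:=\dfrac1{4\kappa^2+2\kappa}$ | $4\kappa^2$ |
| T2: quadratic stabilization of all systems consistent with the record | $\gamma_\kappa:=4\sin^2\dfrac{\pi}{4\kappa+2}$ | $4\kappa^2/\pi^2$ |
| T3: the same, with consistency required on every initial segment | $1$ | $1$ |

One has $\beta_\kappa<\gamma_\kappa<\pi^2\beta_\kappa$. On an optimal experiment, the LMI of [1] thus loses less than 10 dB against the exact tests of [3], [4].

Theorem 1 shows that, at or above its threshold, each test fails on all noise-free data. Theorem 2 shows that for a single unweighted record the order $\kappa^2$ is necessary even for nonlinear or dynamic controllers. Theorem 3 gives a noise-free experiment of minimal length that is optimal for T1 and T2.

Theorems 4 and 5 treat an unknown system and adversarial, nonanticipating noise that obeys the bound on every initial segment. One random experiment then reaches all three thresholds almost surely, with weighted samples in the case of T1 and T2. The limitations of these results are discussed in Section VI.

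### A. Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced norm and $\rho(\cdot)$ for the spectral radius. A sample is a vector $\zeta=\mathrm{col}(x^+,x,u)$. Given a matrix $\Gamma\succeq0$ of matching size and linear functions $p=L_p\zeta$ and $q=L_q\zeta$, we set $\Gamma_{pq}:=L_p\Gamma L_q^\top$. The subscript $+$ stands for $x^+$. Finally, $A_K:=A+BK$.

## II. The signal-to-noise condition and three tests

Consider the system

$$x(k+1)=Ax(k)+Bu(k)+d(k),\qquad x(0)=0,\tag{1}$$

with $x\in\mathbb R^n$ and $u\in\mathbb R^m$. Throughout, $(A,B)$ is controllable and $\kappa$ is the least integer for which $[B\ AB\ \cdots\ A^{\kappa-1}B]$ has rank $n$. A measurement error $w$, as in [1, Theorem 5], is covered by letting $x$ be the measured state and $d(k)=w(k+1)-Aw(k)$.

### A. Records and tests

The *record* of length $T$ consists of the matrices $X_1,X_0,U_0$ with columns $x(k+1),x(k),u(k)$ for $0\le k<T$. With $D_0:=X_1-AX_0-BU_0$, the SNR condition at level $\gamma>0$ is

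$$D_0D_0^\top\preceq\gamma X_1X_1^\top.\tag{2}$$

The Gram matrix of the record is $\Gamma(T):=\sum_{k<T}\zeta(k)\zeta(k)^\top$. Condition (2) is linear in it, since it reads $\Gamma_{dd}\preceq\gamma\Gamma_{++}$ with $d=x^+-Ax-Bu$. It implies

$$(1-\sqrt\gamma)\,|X_1^\top q|\le|(AX_0+BU_0)^\top q|\le(1+\sqrt\gamma)\,|X_1^\top q|\qquad\forall q\in\mathbb R^n.\tag{3}$$

A *weighted record* is obtained by multiplying the $k$-th columns by $\omega_k$, where $\omega_0\ge\dots\ge\omega_{T-1}\ge0$. Ordinary records are a special case. The Gram matrices of weighted records are exactly the nonnegative combinations of $\Gamma(1),\dots,\Gamma(T)$. A weighted record therefore satisfies (2) if all initial segments do.

Since $x(0)=0$, we have $\Gamma(t)_{++}-\Gamma(t)_{xx}=x(t)x(t)^\top$. Hence every weighted record satisfies

$$X_0X_0^\top\preceq X_1X_1^\top.\tag{4}$$

Given a weighted record, let $\Sigma$ be the set of pairs $(A',B')$ whose residual $X_1-A'X_0-B'U_0$ satisfies (2). We write $\Sigma(t)$ for the set associated with the ordinary record of length $t$. A set of pairs is *quadratically stabilizable* if there are $K$ and $P\succ0$ such that $(A'+B'K)P(A'+B'K)^\top\prec P$ for all its members.

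**Definition 1.** A weighted record *passes T1* if $\mathrm{col}(U_0,X_0)$ and $X_1$ have full row rank and there are $Q$ and $\alpha>0$ with

$$\begin{bmatrix}X_0Q-\alpha X_1X_1^\top&X_1Q\\Q^\top X_1^\top&X_0Q\end{bmatrix}\succ0,\qquad\begin{bmatrix}I&Q\\Q^\top&X_0Q\end{bmatrix}\succ0,\qquad\gamma<\frac{\alpha^2}{4+2\alpha}.\tag{5}$$

It *passes T2* if $\Sigma$ is quadratically stabilizable. A trajectory *passes T3* at time $T$ if $\bigcap_{t\le T}\Sigma(t)$ is quadratically stabilizable. ∎

Under (2), passing T1 ensures that $K=U_0Q(X_0Q)^{-1}$ is stabilizing [1, Theorems 5 and 6]. The proof there uses only the identity defining $D_0$, so it applies to weighted records. Passing T2 is informativity for quadratic stabilization [3].

### B. Auxiliary results

Condition (2) and the three tests are invariant under the substitution $(x,u)\mapsto(L_1x,\,L_2u+L_3x)$ with $L_1,L_2$ invertible. In (5), replace $Q$ by $QL_1^\top$.

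By Brunovský's theorem [12], such a substitution splits $(A,B)$ into $m$ decoupled *chains*

$$x_1^+=u,\quad x_2^+=x_1,\quad\dots,\quad x_\nu^+=x_{\nu-1}.\tag{6}$$

Their lengths $\nu=\kappa_1,\dots,\kappa_m$ have sum $n$ and maximum $\kappa$. A chain of length zero is an input with no effect. Within a chain we write $x_0:=u$.

We also use three standard facts.

*Discrete Wirtinger inequalities* [13]. For real $a_0,\dots,a_{\kappa-1}$ and $a_{-1}=0$,

$$\sum_{j=0}^{\kappa-1}(a_j-a_{j-1})^2\ge\gamma_\kappa\sum_{j=0}^{\kappa-1}a_j^2,\qquad\sum_{j=0}^{\kappa-1}a_ja_{j-1}\le\cos\frac{\pi}{\kappa+1}\sum_{j=0}^{\kappa-1}a_j^2.\tag{7}$$

The first is an equality for $a_j=\sin\frac{(j+1)\pi}{2\kappa+1}$.

*Strict S-lemma* [14]. Let $f,h$ be quadratic forms, with $h$ positive somewhere. If $f<0$ at every nonzero point where $h\ge0$, then $f+\tau h$ is negative definite for some $\tau\ge0$.

*Small-gain theorem* [15]. If $F$ is Schur and $\sqrt\gamma\max_{|z|=1}\|E(zI-F)^{-1}H\|<1$, then the matrices $F+H\Delta E$ with $\|\Delta\|\le\sqrt\gamma$ have a common quadratic Lyapunov function.

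## III. Limits on the tolerable noise level

The zero noise sequence is admissible at every level. It is therefore enough to show that the tests fail on it.

By the definition of $\kappa$, there is $c\neq0$ with $c^\top A^jB=0$ for $0\le j\le\kappa-2$. Such a direction is also used in [9]. Let $c_j:=(A^\top)^jc$. For every $K$,

$$A_K^\top c_j=c_{j+1},\qquad 0\le j\le\kappa-2.\tag{8}$$

Since $B^\top c_{\kappa-1}\ne0$, the vectors $c_0,\dots,c_{\kappa-1}$ are linearly independent.

For a weighted record with $d=0$, we have $X_1^\top c_j=X_0^\top c_{j+1}$ for $j\le\kappa-2$. Set $s_j:=|X_0^\top c_j|$ for $j<\kappa$ and $s_\kappa:=|X_1^\top c_{\kappa-1}|$. Then, by (4),

$$|X_1^\top c_j|=s_{j+1},\qquad s_0\le s_1\le\dots\le s_\kappa.\tag{9}$$

**Theorem 1.** Let $d=0$ in (1), and let the input and the length of the experiment be arbitrary.

(i) If a weighted record passes T1, then $\alpha<1/\kappa$ and $\gamma<\beta_\kappa$.

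(ii) If a weighted record passes T2, then $\gamma<\gamma_\kappa$.

(iii) If the trajectory passes T3, then $\gamma<1$.

*Proof.* (i) Let $P:=X_0Q\succ0$, $K:=U_0QP^{-1}$ and $V(v):=v^\top Pv$. Then $X_1Q=A_KP$. Schur complements in (5) give

$$P-A_KPA_K^\top\succ\alpha X_1X_1^\top,\qquad QP^{-1}Q^\top\prec I.$$

The second inequality implies $P\preceq X_0X_0^\top$. Evaluate the first at $c_0,\dots,c_{\kappa-1}$ and add. By (8) and (9),

$$s_0^2\ge V(c_0)>\alpha\sum_{j=1}^\kappa s_j^2\ge\alpha\kappa s_0^2.$$

Thus $\alpha<1/\kappa$. The function $\alpha^2/(4+2\alpha)$ is increasing and equals $\beta_\kappa$ at $1/\kappa$.

(ii) Let $K,P$ quadratically stabilize $\Sigma$. Set $V(v):=v^\top Pv$ and $W:=\mathrm{col}(U_0,X_0)$.

If $q^\top W=0$, then $[B\ A]+aq^\top$ belongs to $\Sigma$ for every $a\in\mathbb R^n$. The corresponding closed-loop matrices are bounded, so $q^\top\mathrm{col}(K,I)=0$. Consequently $G:=W^\dagger\mathrm{col}(K,I)$ satisfies $X_0G=I$, where $\dagger$ denotes the Moore–Penrose inverse. In particular $s_0>0$.

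For $\Delta\in\mathbb R^{T\times T}$ with $\|\Delta\|\le\sqrt\gamma$, the system $[B\ A]+X_1\Delta W^\dagger$ has residual $-X_1\Delta W^\dagger W$. It thus belongs to $\Sigma$, and its closed-loop matrix is $A_K+X_1\Delta G$. Hence $V(A_K^\top v+G^\top w)<V(v)$ for all nonzero $(v,w)$ with $|w|^2\le\gamma|X_1^\top v|^2$.

Apply the S-lemma. The multiplier is positive, as one sees by taking $v=0$. After rescaling $P$,

$$V(A_K^\top v+G^\top w)-V(v)<|w|^2-\gamma|X_1^\top v|^2\qquad\forall(v,w)\ne0.\tag{10}$$

Let $a_j$ be the extremal sequence in (7), and let $p_j:=V(c_j)/s_j^2$. For $0\le j<\kappa$, use (10) with $v=a_{j-1}c_{j-1}$ and $w=(a_j-a_{j-1})X_0^\top c_j$, where terms of index $-1$ are zero. Then $A_K^\top v+G^\top w=a_jc_j$. Dividing by $s_j^2$ and using (9),

$$a_j^2p_j-a_{j-1}^2p_{j-1}<(a_j-a_{j-1})^2-\gamma a_{j-1}^2.$$

The choice $(v,w)=(c_{\kappa-1},0)$ gives $p_{\kappa-1}>\gamma$. Summing over $j$, we obtain

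$$\gamma\sum_j a_j^2<\sum_j(a_j-a_{j-1})^2=\gamma_\kappa\sum_j a_j^2.$$

(iii) If $\gamma\ge1$, then by (4) both pairs $(A\pm I,B)$ belong to every $\Sigma(t)$. The matrices $A_K+I$ and $A_K-I$ cannot both be Schur. ∎

The growth of the required SNR with $\kappa$ is not caused by quadratic Lyapunov functions. At a level asymptotic to $16\gamma_\kappa$, no controller of any kind can stabilize all of $\Sigma$.

**Theorem 2.** Let $d=0$ in (1), $\kappa\ge2$ and $M:=\lfloor\kappa/2\rfloor$. If $\gamma\ge4\sin^2\frac{\pi}{2M}$, then for every input and every $T$ the set $\Sigma(T)$ contains a pair that is not stabilizable.

*Proof.* See the Appendix. ∎

**Remark 1.** *(Starting at rest)* Some restriction on $x(0)$ is needed, because (2) does not count $x(0)$ as signal. Take $x^+=u$ with $x(0)=1$ and inputs $0,\varepsilon$. Every consistent pair has $|A'|\le\varepsilon\sqrt\gamma$, so T2 is passed at any level when $\varepsilon>0$ is small. ∎

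## IV. Optimal experiments: the noise-free case

We now identify the data for which the first two bounds are tight. When $\Gamma_{xx}\succ0$, let $F(\Gamma):=\Gamma_{+x}\Gamma_{xx}^{-1}$ be the least-squares regression matrix of $x^+$ on $x$.

**Definition 2.** A matrix $\Gamma\succeq0$ is *deadbeat of order $\kappa$* if its $(x,u)$ block is positive definite, $\Gamma_{++}=\Gamma_{xx}$ and $F(\Gamma)^\kappa=0$. ∎

For such a matrix, a Schur complement gives $F\Gamma_{xx}F^\top\preceq\Gamma_{xx}$. Thus $\Gamma_{xx}^{-1/2}F\Gamma_{xx}^{1/2}$ is a nilpotent contraction. The next lemma rests on the classical representation of such matrices by shifts. Its second part follows from the Haagerup–de la Harpe inequality [16].

**Lemma 1.** Let $F$ be real, with $\|F\|\le1$ and $F^\kappa=0$. For every complex unit vector $v$ and every $|\lambda|\ge1$,

$$|v^*(F-\lambda I)|^2\ge\gamma_\kappa,\qquad1-|v^*Fv|^2\ge\gamma_\kappa.$$

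*Proof.* See the Appendix. ∎

**Lemma 2.** Let $\Gamma^\star$ be deadbeat of order $\kappa$. If $\gamma<\beta_\kappa$, every weighted record whose Gram matrix is close enough to $\Gamma^\star$ passes T1. If $\gamma<\gamma_\kappa$, the same holds for T2.

*Proof.* The rank conditions hold near $\Gamma^\star$. For a record with Gram matrix $\Gamma$, let $G:=X_0^\top\Gamma_{xx}^{-1}$. Then $X_0G=I$, $X_1G=F(\Gamma)$ and $G^\top G=\Gamma_{xx}^{-1}$.

If $\gamma<\beta_\kappa$, choose $0<\alpha<\alpha'<1/\kappa$ with $\gamma<\alpha^2/(4+2\alpha)$. At $\Gamma=\Gamma^\star$, the matrix $P:=\alpha'\sum_{j<\kappa}F^j\Gamma_{xx}(F^j)^\top$ satisfies $P-FPF^\top=\alpha'\Gamma_{xx}$ and $P\preceq\alpha'\kappa\Gamma_{xx}$. Therefore

$$0\prec P\prec\Gamma_{xx},\qquad P-FPF^\top\succ\alpha\Gamma_{++}.$$

These inequalities persist near $\Gamma^\star$ with the same $P$. By Schur complements, $Q:=GP$ solves (5).

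If $\gamma<\gamma_\kappa$, take $K:=U_0G$. A pair in $\Sigma$ with residual $D'$ satisfies

$$A'+B'K=(X_1-D')G=F+\Gamma_{++}^{1/2}\Delta\Gamma_{xx}^{-1/2},\qquad\Delta:=-\Gamma_{++}^{-1/2}D'X_0^\top\Gamma_{xx}^{-1/2},$$

and $\|\Delta\|\le\sqrt\gamma$. By Lemma 1, the small-gain condition holds at $\Gamma^\star$. By continuity, it holds nearby. ∎

**Theorem 3.** Let $d=0$ in (1). There is an input of length $n+m$ whose ordinary record passes T1 for every $\gamma<\beta_\kappa$ and T2 for every $\gamma<\gamma_\kappa$.

*Proof.* In the coordinates (6), apply to each input in turn a unit pulse followed by $\kappa_i$ zeros. Each pulse travels down its chain and leaves it. The matrix $\mathrm{col}(U_0,X_0)$ is a permutation matrix, $\Gamma_{++}=\Gamma_{xx}=I$, and $F(\Gamma)=A$ with $A^\kappa=0$. Lemma 2 applies. ∎

No shorter record meets the rank condition in T1.

*Illustrative example.* The linearized pendulum of [1] has

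$$A=\begin{bmatrix}1&0.1\\0.98&0.999\end{bmatrix},\qquad B=\begin{bmatrix}0\\0.1\end{bmatrix},\qquad\kappa=2.$$

The inputs $1,\,-1.999,\,0.901$ produce the states $(0,0.1)$, $(0.01,-0.1)$ and $(0,0)$. This record is deadbeat of order 2, so the LMIs in (5) are feasible for every $\alpha<1/2$. For comparison, [1] reports $\alpha=0.0422$ for a random experiment on the nonlinear model. The three thresholds are $1/20$, $(3-\sqrt5)/2$ and $1$, which correspond to 13.0 dB, 4.2 dB and 0 dB. ∎

**Remark 2.** *(No prior model is needed)* With $d=0$, one can identify $(A,B)$ from a persistently exciting input, steer the state back to zero, and then apply the pulses with a large amplitude. The normalized Gram matrix tends to the deadbeat one as the amplitude grows. ∎

## V. Unknown systems and adversarial noise

Noise that satisfies (2) can grow with the signals and imitate a different system. The pulses of Theorem 3 then need not produce deadbeat data, and Remark 2 no longer applies. We show that the thresholds can still be reached.

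Let $g(0),g(1),\dots$ be independent standard Gaussian vectors, and apply

$$u(k)=r(k)g(k),\qquad r(k):=\sqrt{1+\operatorname{tr}\Gamma(k)}.\tag{11}$$

This rule uses none of $A$, $B$, $\kappa$ or $\gamma$. Growing inputs that overwhelm the past appear in [17], and exhaustive exploration in [18].

**Assumption 1.** Condition (2) holds for every $T$. Moreover, there is a filtration $(\mathcal F_k)$ such that $x(k)$ and $g(k-1)$ are $\mathcal F_k$-measurable and $g(k)$ is independent of $\mathcal F_k$. ∎

Thus $d(k)$ may depend on the system, on the whole past and on the current input.

### A. Reaching the first two thresholds

**Theorem 4.** Apply (11) to (1), and let Assumption 1 hold. If $\gamma<\beta_\kappa$, then almost surely some finite weighted record passes T1. If $\gamma<\gamma_\kappa$, then almost surely some finite weighted record passes T2.

Let $\mathcal C$ be the closed convex cone generated by the observed matrices $\Gamma(T)$. We will show that $\mathcal C$ contains a deadbeat matrix, whatever the noise does.

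**Definition 3.** A set $\mathcal T$ of finite input-state sequences starting at $x(0)=0$ is *complete* if:

- it contains the sequence of length zero;
- each member satisfies (2);
- for each member and each input value, $\mathcal T$ contains a one-step extension of that member with that input. ∎

**Lemma 3.** Apply (11) to (1), and let Assumption 1 hold with $\gamma<1$. Almost surely, there is a complete set whose Gram matrices all belong to $\mathcal C$.

**Lemma 4.** Let $(A,B)$ be a chain of length $\nu\ge1$, and let $\gamma<\gamma_\nu$. There are constants $\rho_0<1$ and $C>0$ with the following property. Suppose that $\Gamma\succeq0$ and $K$ satisfy, with $e:=u-Kx$,

$$\Gamma_{++}=\Gamma_{xx}\succ0,\qquad\Gamma_{ex}=0,\qquad\Gamma_{dd}\preceq\gamma\Gamma_{++},\qquad F(\Gamma)^\nu=0.$$

Then $\rho(A_K)\le\rho_0$ and $C^{-1}\Gamma_{ee}I\preceq\Gamma_{xx}\preceq C\,\Gamma_{ee}I$.

Both lemmas are proved in the Appendix. The main step is the following.

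**Lemma 5.** Let $\mathcal T$ be complete for a chain of length $\nu\ge1$, and let $\gamma<\gamma_\nu$. The closed convex cone $\mathcal W$ generated by the Gram matrices of $\mathcal T$ contains a deadbeat matrix of order $\nu$.

*Proof.* We obtain the Gram matrix and a feedback gain together, as a fixed point.

*Step 1: properties of the cone.* Every $\Gamma\in\mathcal W$ satisfies (2) and has $S=S(\Gamma):=\Gamma_{++}-\Gamma_{xx}\succeq0$. Applying (3) and (4) along the chain gives a constant $C_1$ such that

$$\operatorname{tr}\Gamma\le C_1\Gamma_{uu}\qquad\forall\,\Gamma\in\mathcal W.\tag{12}$$

Hence $\mathcal W_1:=\{\Gamma\in\mathcal W:\Gamma_{uu}=1\}$ is nonempty, compact and convex.

Let $\Gamma\in\mathcal W$, $K\in\mathbb R^{1\times\nu}$ and $\theta\ge KSK^\top$. We claim that some $\Gamma'\in\mathcal W$ satisfies

$$\begin{bmatrix}\Gamma'_{xx}&\Gamma'_{xu}\\\Gamma'_{ux}&\Gamma'_{uu}\end{bmatrix}=\begin{bmatrix}\Gamma_{xx}&\Gamma_{xu}\\\Gamma_{ux}&\Gamma_{uu}\end{bmatrix}+\begin{bmatrix}S&SK^\top\\KS&\theta\end{bmatrix}.\tag{13}$$

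First let $\theta=KSK^\top$. For a member of $\mathcal T$ of length $T$ we have $S=x(T)x(T)^\top$, and the extension with input $Kx(T)$ gives (13). The property passes to nonnegative combinations by linearity, and to limits by (12). For larger $\theta$, add a multiple of the Gram matrix of a member of length one with $u(0)=1$.

Fix $\eta>0$ and set $\theta:=\max\{\eta,KSK^\top\}$. For $\Gamma\in\mathcal W_1$, let $\Psi(\Gamma,K)$ be the set of matrices $\Gamma'/(1+\theta)$ with $\Gamma'\in\mathcal W$ satisfying (13). The correspondence $\Psi$ has nonempty convex values in $\mathcal W_1$ and a closed graph.

*Step 2: an update for the gain.* Define the row vector $\chi(F)$ by

$$\det(zI-F)=z^\nu-\sum_{j=1}^\nu\chi_j(F)z^{\nu-j}.$$

For a chain, $\chi(A_K)=K$. The set $\mathcal K$ of stabilizing gains is therefore bounded and open, and $\mathcal K_0:=\{K:\rho(A_K)\le\rho_0\}$ is a compact subset of it. Choose a continuous function $\phi(K)\in[0,1]$ that equals one on $\mathcal K_0$ and has compact support in $\mathcal K$.

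For $K\in\mathcal K$, let $Y\succ0$ solve $Y=A_KYA_K^\top+\phi S+\eta BB^\top$, and define

$$\hat\Gamma:=\phi\,\Gamma+\begin{bmatrix}A_K\\I\\K\end{bmatrix}Y\begin{bmatrix}A_K\\I\\K\end{bmatrix}^\top+\eta\begin{bmatrix}B\\0\\1\end{bmatrix}\begin{bmatrix}B\\0\\1\end{bmatrix}^\top.$$

The added terms are fictitious noise-free data that bring the state back to rest. They will vanish in the limit. With $e=u-Kx$, direct computation gives

$$\hat\Gamma_{++}=\hat\Gamma_{xx}\succ0,\quad\hat\Gamma_{dd}\preceq\gamma\hat\Gamma_{++},\quad\hat\Gamma_{ex}=\phi\Gamma_{ex},\quad\hat\Gamma_{ee}=\phi\Gamma_{ee}+\eta.\tag{14}$$

Let $\hat F:=F(\hat\Gamma)$ for $K\in\mathcal K$, and $\hat F:=A_K$ otherwise. Since $\hat F=A_K$ wherever $\phi=0$, the map $\psi(\Gamma,K):=K-\chi(\hat F)$ is continuous and vanishes outside a compact set. Its range lies in a closed ball $\mathcal B$.

*Step 3: the fixed point.* By Kakutani's theorem [19] on $\mathcal W_1\times\mathcal B$, there is $(\Gamma,K)$ with $\Gamma\in\Psi(\Gamma,K)$ and $K=\psi(\Gamma,K)$. The first relation and (13) give

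$$S=\theta\Gamma_{xx},\qquad\Gamma_{ex}=0,\qquad\Gamma_{ee}=1-K\Gamma_{xx}K^\top.\tag{15}$$

The second relation says that $\hat F$ is nilpotent. This forces $K\in\mathcal K$, because otherwise $A_K=\hat F$ would be Schur. By (14) and (15), Lemma 4 applies to $\hat\Gamma$. Hence $K\in\mathcal K_0$ and $\phi=1$.

Suppose that $\theta>\eta$. Then $\theta=KSK^\top$, and (15) gives $K\Gamma_{xx}K^\top=1$ and $\Gamma_{ee}=0$. Lemma 4 yields $\Gamma_{xx}\preceq\hat\Gamma_{xx}\preceq C\eta I$, so that $1\le C\eta|K|^2$. Since $\mathcal K_0$ is bounded, this is impossible for small $\eta$.

For small $\eta$ we thus have $S=\eta\Gamma_{xx}$. Let $\eta\to0$ along a sequence on which $(\Gamma,K)$ converges in $\mathcal W_1\times\mathcal K_0$. Then $S\to0$, $Y\to0$ and $\hat\Gamma-\Gamma\to0$. The limit satisfies

$$\Gamma_{++}=\Gamma_{xx},\quad\Gamma_{ex}=0,\quad\Gamma_{ee}+K\Gamma_{xx}K^\top=1,\quad C^{-1}\Gamma_{ee}I\preceq\Gamma_{xx}\preceq C\,\Gamma_{ee}I.$$

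It follows that $\Gamma_{ee}>0$ and $\Gamma_{xx}\succ0$, so the $(x,u)$ block is positive definite. Finally, $F(\Gamma)^\nu=0$ by continuity. ∎

*Proof of Theorem 4.* In both cases $\gamma<\gamma_\kappa\le1$. Take $\mathcal T$ from Lemma 3 and pass to the coordinates (6), which preserves completeness.

Let $\mathcal T_i$ consist of the members of $\mathcal T$ in which all inputs and states outside chain $i$ vanish. If such a member is extended using input $i$ only, the other states remain zero by (3). Hence $\mathcal T_i$ is complete for chain $i$.

If $\kappa_i\ge1$, then $\gamma<\gamma_\kappa\le\gamma_{\kappa_i}$. Lemma 5 provides an element of $\mathcal C$ that is supported on chain $i$ and is deadbeat there. If $\kappa_i=0$, take instead the Gram matrix of a unit pulse in $\mathcal T_i$.

The sum of these $m$ matrices belongs to $\mathcal C$ and is deadbeat of order $\kappa$. Every element of $\mathcal C$ is a limit of Gram matrices of weighted records, so Lemma 2 completes the proof. ∎

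### B. Stabilization at any SNR above 0 dB

A weighted record merges the bounds on the initial segments into one inequality. Keeping them separate removes the dependence on $\kappa$.

**Theorem 5.** Apply (11) to (1), and let Assumption 1 hold with $\gamma<1$. Almost surely, the trajectory passes T3 at some finite time.

*Proof.* Let $\Theta:=\bigcap_t\Sigma(t)$. We use the coordinates (6) and the sets $\mathcal T_i$ above, whose construction needs only $\gamma<1$. Since (2) is linear in the Gram matrix, every pair in $\Theta$ satisfies (2) and (3) on every member of $\mathcal T$.

*Step 1: the structure of $\Theta$.* Fix a chain $i$ of length $\nu\ge1$ and a number $\mu\ge2$. By successive extensions in $\mathcal T_i$, build an infinite sequence with $u(0)=1$ and $u=\mu x_1$ afterwards.

Let $y_j:=x_j-\mu x_{j+1}$ for $0\le j<\nu$. Then $y_0$ is a unit pulse, and for $j\ge1$ the noise-free part of $y_j^+$ is $y_{j-1}$. By (3) and induction, every $y_j$ is in $\ell_2$. On the other hand, $x_1\notin\ell_2$, since otherwise (3) would give

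$$\mu\|x_1\|_{\ell_2}<\|u\|_{\ell_2}\le(1+\sqrt\gamma)\|x_1\|_{\ell_2}.$$

Let $\xi(\mu)\in\mathbb R^n$ have entries $\mu^{\nu-1},\dots,\mu,1$ on chain $i$ and zeros elsewhere. Up to $\ell_2$ sequences, we have $x=\xi(\mu)x_\nu$ and $u=\mu^\nu x_\nu$, where $x_\nu\notin\ell_2$.

Take $(A',B')\in\Theta$ and $q\perp\xi(\mu)$, and let $B_i'$ be column $i$ of $B'$. Since $q^\top x\in\ell_2$, inequality (3) gives $q^\top(A'x+B_i'u)\in\ell_2$. Therefore $q^\top(A'\xi(\mu)+\mu^\nu B_i')=0$, and so

$$A'\xi(\mu)+\mu^\nu B_i'=\varphi(\mu)\,\xi(\mu)\qquad\forall\mu\ge2$$

for a scalar function $\varphi$. The last coordinate of the chain shows that $\varphi$ is a polynomial. The first shows that its degree is at most one, say $\varphi(\mu)=\sigma_i\mu+\tau_i$.

Let $(J_i,b_i)$ denote the matrices of chain $i$. Comparing coefficients, we find that $(A',B')$ maps the state and input of this chain into the same chain, and acts there as $(\sigma_iJ_i+\tau_iI,\ \sigma_ib_i)$.

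*Step 2: a common gain.* The sequences $(u,x_1)$ extracted from $\mathcal T_i$ form a complete set for a chain of length one. Since $\gamma<\gamma_1=1$, Lemma 5 gives a matrix $\Gamma$ in their cone with $\Gamma_{++}=\Gamma_{xx}>0$ and $\Gamma_{+x}=0$. Set $\mu_i:=\Gamma_{ux}/\Gamma_{xx}$.

For any pair in $\Theta$, the residual $d'=x_1^+-\tau_ix_1-\sigma_iu$ satisfies $\Gamma_{d'd'}\le\gamma\Gamma_{xx}$. By the Cauchy–Schwarz inequality,

$$|\tau_i+\sigma_i\mu_i|=|\Gamma_{d'x}|/\Gamma_{xx}\le\sqrt\gamma.$$

By pole placement, choose $K_i$ so that $N_i:=J_i+b_iK_i-\mu_iI$ is nilpotent. Use zero gain for chains of length zero. For every pair in $\Theta$, the closed-loop matrix is then block diagonal with blocks

$$(\tau_i+\sigma_i\mu_i)I+\sigma_iN_i.\tag{16}$$

*Step 3: finite time.* Consider in $\mathcal T_i$ a pulse followed by $\kappa_i$ zero inputs, built by successive extensions. By (3), each $x_j$ first becomes nonzero exactly one step after $x_{j-1}$. The sum over $i$ of these Gram matrices thus has a positive definite $(x,u)$ block. It lies in $\mathcal C$, so some $\Gamma(t)$ has the same property. The corresponding set $\Sigma(t)$ is compact.

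In particular, the numbers $\sigma_i$ are bounded on $\Theta$. A similarity transformation makes each $\|N_i\|$ as small as desired, and then all the blocks (16) have norm below one. One pair $(K,P)$ therefore works for all of $\Theta$.

The set of systems for which $(K,P)$ works is open. The sets $\bigcap_{t\le T}\Sigma(t)$ are eventually compact and decrease to $\Theta$. They are therefore contained in that open set for large $T$. ∎

## VI. Discussion and conclusions

For experiments started at rest, the SNR needed to certify a controller from one record is fixed by the controllability index. The open-loop eigenvalues and the conditioning of the controllability matrix affect which experiment is optimal, but they do not affect the threshold.

The results also locate the conservatism of existing designs. Replacing the LMI of [1] by an exact test for the same noise bound improves the threshold by a factor below $\pi^2$. When the bound is known on every initial segment, keeping these constraints separate gains a further factor $1/\gamma_\kappa$, which grows like $\kappa^2$.

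Theorems 4 and 5 establish what is attainable, and (11) is not proposed as a practical experiment. Its amplitude is unbounded and we give no bound on its duration. We have not shown that the weights in Theorem 4 can be dropped, and we give no LMI for T3. For a single record and certificates more general than quadratic ones, Theorems 2 and 3 determine the threshold only up to a constant factor.

## Appendix

### A. Proof of Theorem 2

Choose a subspace $\mathcal V$ of $\operatorname{span}(c_0,\dots,c_{\kappa-1})$ that has dimension $\kappa-1$ and is orthogonal to $x(T)$. On $\mathcal V$ we have $|X_0^\top v|=|X_1^\top v|$. We construct a subspace $\mathcal U\ne\{0\}$ and a linear map $\Phi:\mathcal U\to\mathcal U$ such that $\Phi^M=I$ and

$$|X_1^\top v-X_0^\top\Phi v|\le\sqrt\gamma\,|X_1^\top v|\qquad\forall v\in\mathcal U.\tag{17}$$

If $X_0^\top v=0$ for some nonzero $v\in\mathcal V$, take $\mathcal U=\mathbb Rv$ and $\Phi=I$, and let $\mathcal U'$ be any complement of $\mathcal U$.

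Otherwise, let $\mathcal Y$ be a Euclidean space of dimension $\kappa+1$ containing $X_0^\top c_0,\dots,X_0^\top c_{\kappa-1}$ and $X_1^\top c_{\kappa-1}$, padding these vectors with zeros if necessary. The subspace $\mathcal Y_0:=X_0^\top\mathcal V$ has codimension two in $\mathcal Y$. The isometry $X_0^\top v\mapsto X_1^\top v$ on $\mathcal Y_0$ extends to an orthogonal map $O$ of $\mathcal Y$ with determinant one.

The map $O$ is a direct sum of plane rotations and possibly one fixed line. Round each rotation angle to the nearest multiple of $2\pi/M$. This gives an orthogonal map $R$ with $R^M=I$ and $\|O-R\|\le2\sin\frac\pi{2M}\le\sqrt\gamma$.

The space $\bigcap_{j<M}R^j\mathcal Y_0$ is invariant under $R$ and has dimension at least $\kappa+1-2M\ge1$. Let $\mathcal U$ be its preimage in $\mathcal V$, and define $\Phi$ by $X_0^\top\Phi v=RX_0^\top v$. Then (17) holds. Let $\mathcal U'$ be the orthogonal complement of $\mathcal U$ for the form $X_1X_1^\top$, which is positive definite on $\mathcal U$.

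In both cases, let $(A'^\top,B'^\top)$ equal $(\Phi,0)$ on $\mathcal U$ and $(A^\top,B^\top)$ on $\mathcal U'$. For $v\in\mathcal U$ and $v'\in\mathcal U'$, the residual $D'$ satisfies

$$|D'^\top(v+v')|=|D'^\top v|\le\sqrt\gamma\,|X_1^\top v|\le\sqrt\gamma\,|X_1^\top(v+v')|.$$

Hence $(A',B')\in\Sigma(T)$. The eigenvalues of $\Phi$ are uncontrollable modes of this pair, and they lie on the unit circle. ∎

### B. Proof of Lemma 1

Let $H:=(I-FF^\top)^{1/2}$. By telescoping, $|w|^2=\sum_{j<\kappa}|wF^jH|^2$ for every row vector $w$. Set $h_j:=v^*F^jH$, so that $h_\kappa=0$ and $\sum_j|h_j|^2=1$.

For $|\lambda|=1$, the first inequality in (7) with $a_j=|h_{\kappa-1-j}|$ gives

$$|v^*(F-\lambda I)|^2=\sum_{j<\kappa}|h_{j+1}-\lambda h_j|^2\ge\sum_{j<\kappa}(|h_{j+1}|-|h_j|)^2\ge\gamma_\kappa.$$

The resolvent of $F$ is a polynomial in $1/\lambda$, so the maximum principle extends this bound to $|\lambda|\ge1$.

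By polarization and the second inequality in (7),

$$|v^*Fv|\le\sum_j|h_{j+1}||h_j|\le\cos\frac\pi{\kappa+1}.$$

It remains to check that $\sin\frac\pi{\kappa+1}\ge\sqrt{\gamma_\kappa}$. This is an equality for $\kappa=1$. For $\kappa\ge2$, we have $\sin\frac\pi{\kappa+1}\ge\frac2{\kappa+1}\ge\frac\pi{2\kappa+1}\ge\sqrt{\gamma_\kappa}$. ∎

### C. Proof of Lemma 3

Since $r(k+1)^2\ge r(k)^2(1+|g(k)|^2)$, we have $r(k)\to\infty$ almost surely. The sequence $z(k):=(\Gamma(k)/r(k)^2,\ x(k)/r(k))$ is bounded. Its set $\Omega$ of limit points is compact and nonempty, and $\operatorname{tr}\Gamma=1$ on $\Omega$. Therefore

$$\hat\Omega:=\{(\lambda^2\Gamma,\lambda x):\lambda\ge0,\ (\Gamma,x)\in\Omega\}$$

is closed. Its first components belong to $\mathcal C$.

Lévy's conditional Borel–Cantelli lemma [20, Theorem 12.15] states that events $E_k\in\mathcal F_{k+1}$ occur infinitely often, almost surely on the set where $\sum_k\mathbb P(E_k\mid\mathcal F_k)=\infty$. Apply it to $E_k=\{z(k)\in O_1,\ g(k)\in O_2\}$ for all open balls $O_1,O_2$ with rational centers and radii. It follows that, almost surely, every point of $\Omega\times\mathbb R^m$ is a limit point of $(z(k),g(k))$.

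By (3) at time $k+1$, there is a constant $C_2$ with $|x(k+1)|\le C_2\,r(k)(1+|g(k)|)$. Given $(\Gamma,x)\in\Omega$, $\lambda>0$ and $u\in\mathbb R^m$, we can thus choose a subsequence on which

$$(z(k),g(k))\to(\Gamma,x,u/\lambda),\qquad\lambda x(k+1)/r(k)\to x^+,$$

with $|x^+|\le C_2(\lambda+|u|)$. On this subsequence, $r(k+1)/r(k)$ has a finite positive limit and $z(k+1)$ converges. Hence

$$(\lambda^2\Gamma+\zeta\zeta^\top,\ x^+)\in\hat\Omega,\qquad\zeta=\mathrm{col}(x^+,\lambda x,u).$$

Letting $\lambda\to0$ along a further subsequence gives the same conclusion for $\lambda=0$, because $\hat\Omega$ is closed.

Let $\mathcal T$ consist of the finite sequences starting at zero whose Gram matrix and final state form a point of $\hat\Omega$. It contains the sequence of length zero, and we have just proved the extension property. Its members satisfy (2) because all elements of $\mathcal C$ do. ∎

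### D. Proof of Lemma 4

Regard $\Gamma$ as the second-moment matrix of a random vector $\zeta$. Let $L:=\Gamma_{xx}^{-1/2}$ and

$$\tilde F:=LF(\Gamma)L^{-1},\qquad\tilde A:=LA_KL^{-1},\qquad\tilde B:=\Gamma_{ee}^{1/2}LB.$$

The matrix $\tilde F$ is a nilpotent contraction. In the decomposition

$$Ld=(\tilde F-\tilde A)Lx+(Lx^+-\tilde FLx)-LBe,$$

the first term is orthogonal to the other two. For every complex unit vector $v$, the bound $\Gamma_{dd}\preceq\gamma\Gamma_{++}$ and the triangle inequality give

$$|v^*(\tilde F-\tilde A)|^2+\Big(\sqrt{1-|v^*\tilde F|^2}-|v^*\tilde B|\Big)^2\le\gamma.\tag{18}$$

The set of all real triples $(\tilde F,\tilde A,\tilde B)$ that satisfy (18) for all unit $v$, with $\tilde F$ a nilpotent contraction, is compact. Take any such triple, and suppose that $v^*\tilde A=\lambda v^*$ with $|v|=1$.

If $|\lambda|\ge1$, the first term in (18) is at least $\gamma_\nu$ by Lemma 1. If $v^*\tilde B=0$, the left-hand side of (18) equals

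$$1-2\operatorname{Re}(\bar\lambda\,v^*\tilde Fv)+|\lambda|^2\ge1-|v^*\tilde Fv|^2\ge\gamma_\nu.$$

Both cases contradict $\gamma<\gamma_\nu$. Thus $\tilde A$ is Schur and $(\tilde A,\tilde B)$ is controllable.

By compactness, $\rho(\tilde A)\le\rho_0<1$, and the controllability matrix of $(\tilde A,\tilde B)$ and its inverse are uniformly bounded. For the triple built from $\Gamma$, this matrix equals $\Gamma_{ee}^{1/2}LR_K$, where $R_K$ is the controllability matrix of $(A_K,B)$. The matrix $R_K$ is unit triangular, and $K=\chi(A_K)$ is bounded because $A_K$ is Schur. Hence $\Gamma_{ee}^{1/2}L$ and its inverse are uniformly bounded, which is the claim. ∎
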